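# Rounding errors act as a shift: a smoothed analysis of low-precision LU preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LU factorization computed with unit roundoff $u_\ell$ is observed to reduce the condition number of a matrix by a factor of about $u_\ell$, even when the matrix is singular to that precision. The existing analysis of mixed-precision LU–CholeskyQR assumes this behavior, which fails in the worst case. We prove it in round-to-nearest arithmetic for a small random multiplicative perturbation $X$ of any $m\times n$ matrix of full column rank, square matrices included. The algorithm uses no shift and no randomness. For each fixed $k$ and sufficiently high working precision, $k$ preconditioning steps give condition number $1+u_\ell^k\kappa_2(X)$, up to a polynomial in $N$ on both sides. Here $N$ bounds the dimensions, the reciprocal of the perturbation size, and the inverses of the leading square blocks of the computed $L$ factors. We assume sequential elimination updates, which must be fused multiply–adds unless the singular values have no large gaps. For $m\ge2n$, $O(\log N)$ low-precision bits suffice and the failure probability is $O(1/m)$. For all $m\ge n$, $O(\log^2N)$ bits suffice and the failure probability is $O((\log N)^{-1/4})$.

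## 1 LU preconditioning of numerically singular matrices

Consider a matrix $X\in\mathbb R^{m\times n}$, $m\ge n\ge2$, with linearly independent columns. CholeskyQR orthogonalizes $X$ by computing the Cholesky factor $R$ of $X^\top X$ and forming $XR^{-1}$. Even when it is run twice, its analysis requires $\kappa_2(X)<u^{-1/2}$, where $u$ is the working unit roundoff [24]. Other inputs must first be preconditioned.

One preconditioner is the Cholesky factor of a shifted Gram matrix, analyzed by Fukaya et al. [5]. Liu and Fasi [10] form the Gram matrix in a lower precision $u_\ell$ and prove that one step reduces the condition number by a factor $O(\sqrt{u_\ell})$, if the dimensions are disregarded.

A second preconditioner, due to Terao, Ozaki, and Ogita [22], starts from a pivoted LU factorization. In the mixed-precision version, mpLUCQR [10], the factors $\widehat L\widehat U\approx PX$ are computed in precision $u_\ell$. Under suitable conditions on these factors, [10, Thm. 2] bounds the condition number after one step by $1.12\,\chi_{\max}/\chi_{\min}$, where $\chi_{\max}$ and $\chi_{\min}$ are the extreme values of $\|Xz\|_2/\|\widehat L\widehat Uz\|_2$. The reduction factor $O(u_\ell)$ is then obtained by *assuming* that

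$$
\chi_{\max}/\chi_{\min}\le1+(n\rho+\sqrt n)\,u_\ell\,\kappa_2(X),\tag{1}
$$

where $\rho$ is the growth factor. Weakening this assumption is the first open question in [10].

The belief behind (1) is much older. Around 1984, Rump found that the computed inverse of a matrix with $\kappa_2(X)\gg u_\ell^{-1}$ is still a good preconditioner, and that the gain can be repeated. He later gave a heuristic explanation [18]. Ogita [12] built similar iterations from triangular factors, and Carson and Higham [1] based GMRES-based iterative refinement on the same observation. The convergence theorems we know of concern algorithms that alter the matrix on purpose, by a perturbation in Oishi et al. [13] and by a diagonal shift in Yanagisawa, Ogita, and Oishi [25].

Backward error analysis cannot prove (1). For a power of two $\theta\le u_\ell$, partial pivoting applied to the following matrix gives $\widehat L=I_2$ and

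$$
X=\begin{bmatrix}1&1+u_\ell/2\\0&\theta\end{bmatrix},\qquad
\widehat U=\begin{bmatrix}1&1\\0&\theta\end{bmatrix},\qquad
X\widehat U^{-1}=\begin{bmatrix}1&u_\ell/(2\theta)\\0&1\end{bmatrix}.
$$

There is no growth, yet $\kappa_2(X\widehat U^{-1})\ge(u_\ell\kappa_2(X)/6)^2$, which can exceed $\kappa_2(X)$. What is needed is a *lower* bound on the effect of the rounding errors: they must lift $\sigma_{\min}(\widehat L\widehat U)$ to about $u_\ell\|X\|_2$.

Such lower bounds are known when the entries of a tall matrix are rounded stochastically, once and independently [3, 11]. The errors in Gaussian elimination are deterministic, and each depends on the earlier ones. Distributions of rounding errors for random data are studied in [2]. Huang and Tikhomirov [7] analyze partial pivoting on Gaussian matrices in floating-point arithmetic, in a regime where the computed elimination stays close to the exact one. In our regime, its later stages are dominated by rounding errors.

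Our goal is to prove the observed behavior without adding noise to the algorithm. We use smoothed analysis [19], with a multiplicative perturbation because an additive one would remove the ill conditioning. Under the assumptions of Section 2, we show that, up to polynomial factors,

$$
(\widehat L\widehat U)^\top(\widehat L\widehat U)\ \text{ is spectrally equivalent to }\ X^\top X+u_\ell^2\|X\|_2^2\,I_n .
$$

We also show that $k$ steps of mpLUCQR act as the shift $u_\ell^{2k}\|X\|_2^2$, although the input is perturbed only once. To our knowledge, neither statement has been proved before for deterministic rounding. The results are stated in Section 2 and compared with published experiments in Section 3. The proofs are in Appendices A and B.

## 2 A smoothed analysis of mpLUCQR

From now on, $\|\cdot\|$ is the 2-norm and $\kappa=\kappa_2$.

### 2.1 The algorithm and the arithmetic

We use binary floating-point arithmetic with rounding to nearest, ties to even, and no underflow or overflow. Rounding to the low precision is denoted by $\mathrm{fl}$. Algorithm 1 is the iteration of [10] with a fixed number of steps.

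> **Algorithm 1: $k$ steps of mpLUCQR**
>
> Let $\widehat Q_0$ be $X$ rounded to precision $u$. For $\nu=0,\dots,k-1$:
>
> 1. Factorize $P\,\mathrm{fl}(\widehat Q_\nu)\approx\widehat L\widehat U$ with partial pivoting in precision $u_\ell$.
> 2. Form $\widehat L^\top\widehat L$ in precision $u_\ell$, and its Cholesky factor $\widehat S$ in precision $u$.
> 3. Form $\widehat R_\nu\approx\widehat S\widehat U$ in precision $u$.
> 4. Solve $\widehat Q_{\nu+1}\widehat R_\nu\approx\widehat Q_\nu$ by substitution in precision $u$.

Each line uses the standard algorithm with a fixed order of operations, and ties between pivots are broken by row index. If a pivot is zero, its multipliers are set to zero, so $\widehat L$ is always defined. Stage $p$ of the elimination performs one of the updates

$$
a_{ij}\leftarrow\mathrm{fl}(a_{ij}-\hat l_{ip}\hat u_{pj})\quad\text{(fused)},\qquad
a_{ij}\leftarrow\mathrm{fl}\bigl(a_{ij}-\mathrm{fl}(\hat l_{ip}\hat u_{pj})\bigr)\quad\text{(unfused)}.
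$$

### 2.2 The input

Let $X_*\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, let $0<\delta\le1$, and set

$$
X=(I_m+\delta G_1)\,X_*\,(I_n+\delta G_2),\tag{2}
$$

where $G_1$ and $G_2$ are independent matrices with independent standard normal entries. If $\delta\sqrt m$ is small, then with high probability every singular value changes by a factor $1+O(\delta\sqrt m)$. Thus $X$ is as ill conditioned as $X_*$. We assume that

$$
\text{the updates are fused,}\qquad\text{or}\qquad\sigma_{i+1}\ge u_\ell^{1/16}\sigma_i\ \text{ for all }i<n.\tag{3}
$$

Fix any $N\ge\max\{m,1/\delta\}$. We call a computed factorization *$N$-stable* if the leading $n\times n$ block of $\widehat L$ has an inverse of norm at most $N$. This is the usual quantity governing the stability of partial pivoting. The results hold in each of the two regimes

$$
\begin{aligned}
&m\ge2n:&&K=20,&&\varphi=1/m,\\
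&m\ge n:&&K=20\lceil\ln N\rceil,&&\varphi=(\ln N)^{-1/4}.
\end{aligned}\tag{4}
$$

### 2.3 One factorization

**Theorem 1 (The implicit shift of Gaussian elimination).** *There is an absolute constant $C$ with the following property. Assume (2)–(4) and $u_\ell\le N^{-CK}$. With probability at least $1-C\varphi$, either the computed factorization of $\mathrm{fl}(X)$ is not $N$-stable, or*

$$
N^{-C}\le\frac{\|\widehat L\widehat Uz\|}{\|Xz\|+u_\ell\|X\|\,\|z\|}\le N^{C}\qquad\text{for all }z\ne0,
$$

*and $\chi_{\max}/\chi_{\min}$ is within a factor $N^C$ of $1+u_\ell\kappa(X)$. In the latter case, if $m=n$, the same is true of $\kappa(PX\widehat U^{-1}\widehat L^{-1})$ and $\kappa(\widehat U^{-1}\widehat L^{-1}PX)$.*

*Proof.* See Appendix B. ∎

This gives (1) up to a polynomial factor, together with a matching lower bound. With fused updates there is no restriction on $\kappa(X)$.

### 2.4 Repeated application

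Theorem 1 cannot simply be applied again, because $\widehat Q_1$ is not of the form (2) and depends on the earlier rounding errors. The next theorem shows that the gain is nevertheless repeated.

**Theorem 2 (Convergence rate of mpLUCQR).** *For every $k\ge1$ there is a constant $C=C(k)$ with the following property. Assume (2)–(4) and*

$$
u_\ell\le N^{-CK},\qquad u\le N^{-C}\min\{u_\ell^{\,k},\ \kappa(X_*)^{-1}\}.\tag{5}
$$

*With probability at least $1-C\varphi$, either one of the LU factorizations in Algorithm 1 is not $N$-stable, or all of the following hold.*

1. *The algorithm does not break down.*
2. *For $1\le\nu\le k$ and all $i$, $\sigma_i(\widehat Q_\nu)$ is within a factor $N^C$ of $\sigma_i(X)/(\sigma_i(X)+u_\ell^\nu\|X\|)$, and*
$$
N^{-C}\bigl(1+u_\ell^\nu\kappa(X)\bigr)\le\kappa(\widehat Q_\nu)\le N^{C}\bigl(1+u_\ell^\nu\kappa(X)\bigr).
$$
3. *If $u_\ell^k\kappa(X)\le N^{-C}$, then $\kappa(\widehat Q_k)\le1.1$.*

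*Proof.* See Appendix B. ∎

These conclusions determine the number of steps. If $2N^Cu_\ell^{1-k}\le\kappa(X)\le N^{-C}u_\ell^{-k}$, then the $k$th step is the first to reach condition number $1.1$.

For fixed dimensions, the stability alternative can be removed.

**Corollary 3 (Fixed dimensions).** *Given $m,n,\delta,k$ and $\vartheta>0$, there is a constant $M$, independent of $X_*$, with the following property. Assume (2), (3), $u_\ell\le1/M$, and $u\le\min\{u_\ell^k,\kappa(X_*)^{-1}\}/M$. With probability at least $1-\vartheta$, Algorithm 1 completes and $\kappa(\widehat Q_k)$ is within a factor $M$ of $1+u_\ell^k\kappa(X)$.*

*Proof.* Since $|\hat l_{ij}|\le1$, every factorization is $2^n$-stable. Apply Theorem 2 in the second regime of (4), with $N\ge\max\{2^n,m,1/\delta\}$ so large that $C\varphi\le\vartheta$. ∎

**Remark 1.** The proof does not describe all the rounding errors. It selects a stage $r$ after which the errors are negligible, and moves each later column along the $r$th column of the exact $L$ factor. This leaves the first $r$ columns of multipliers unchanged. The total error of the first $r-1$ stages in each entry then becomes a sawtooth function of one variable, and any $K$ of these functions are almost independent. In later steps, the same motion is produced by changing digits of $X$ that are too small to have affected the earlier preconditioners.

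**Remark 2.** We do not prove that the factorizations are $N$-stable with $N$ polynomial in $m$. That is a version of the growth problem for partial pivoting; see [7, 20, 23]. The analysis in [10] likewise requires $\kappa(\widehat L)$ to be moderate. Our condition is equivalent to that one, up to a factor $n$, for square matrices, and is stronger for tall ones.

## 3 Comparison with published experiments

We report no new experiments. Those in [10] use $u_\ell=2^{-24}$, $u=2^{-53}$, and geometrically distributed singular values, which satisfy the second alternative in (3). For $\kappa(X)=10^{15}$, the quantity $1+u_\ell^\nu\kappa(X)$ is about $6\cdot10^7$ for $\nu=1$ and about $4.6$ for $\nu=2$. This agrees with the reported reduction of about $10^{-7}$ per step, and with the two steps needed to reach a condition number below $10$.

The agreement concerns the rate only. We have not optimized $C$, and our theorems do not certify binary32 arithmetic at the dimensions used in [10].

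## 4 Conclusions and future work

For multiplicatively perturbed inputs, and under the stated conditions on precision, updates, and stability, the rounding errors of Gaussian elimination act as a relative shift of order $u_\ell^2$ on the Gram matrix. Shifted CholeskyQR in the same precision uses a shift of order $u_\ell$. This accounts for the two reduction factors, $u_\ell$ and $\sqrt{u_\ell}$.

Several questions remain. The true dependence on the dimensions is probably much milder than our bounds. The proof does not cover unfused updates when the spectrum has large gaps, or blocked codes that sum several products before subtracting them. It also uses the triangularity of the preconditioner from the second step on, so it does not cover Rump's original iteration with explicit inverses.

## A Auxiliary results

In both appendices we write $\varepsilon=u_\ell$. The notation $a\lesssim b$ means $a\le N^cb$ with $c$ depending only on $k$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants in $O(\cdot)$ also depend only on $k$.

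The constant $C$ is chosen last. By (5), any fixed positive power of $\varepsilon$ therefore absorbs any factor $N^{O(K)}$. We may assume that $N$ exceeds a constant depending on $k$, since otherwise we can make $C\varphi\ge1$.

A *binade* is an interval $\pm[2^e,2^{e+1}]$ with $e\in\mathbb Z$. A *sawtooth* is a 1-periodic function $\psi$ with mean zero, $|\psi|\le1$, and variation at most $2$ per period, such that $\psi(\theta)$ has density at most $2$ for $\theta$ uniform on $[0,1]$. Translates of a sawtooth are sawteeth.

**Lemma 4 (A chain of roundings).** *Let $f(x)=\mathrm{fl}(\cdots\mathrm{fl}(\mathrm{fl}(x)-\alpha_1)\cdots-\alpha_q)$, with $q\ge0$ and real constants $\alpha_p$. Suppose that each argument of $\mathrm{fl}$ stays in one binade as $x$ ranges over an interval. Let $h$ be twice the largest floating-point spacing in these binades. Then, on that interval,*

$$
f(x)=x+\mathrm{const}+h\,\psi(x/h)
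$$

*for a sawtooth $\psi$.*

*Proof.* On a binade, $\mathrm{fl}$ rounds to the nearest multiple of the spacing, with ties going to even multiples. Replacing each $\mathrm{fl}$ by this rule extends $f$ to a nondecreasing function on $\mathbb R$. Since $h$ is an even multiple of every spacing, $f(x+h)=f(x)+h$.

The output of the coarsest rounding lies in $(h/2)\mathbb Z$ and increases by $h$ per period. Hence $f$ is a step function with at most two jumps per period, of total height $h$. Thus $f(h\theta)/h-\theta$ is 1-periodic and consists of at most two pieces of slope $-1$ per period. It has oscillation at most $1$, variation $2$, and density at most $2$. Subtracting its mean gives $\psi$. ∎

For a vector $t\in\mathbb R^{\mathcal I}$ with $|\mathcal I|\le N$, define

$$
\Delta(t)=\sum_a|a^\top t|^{-1/2}\prod_{i:\,a_i\ne0}|a_i|^{-1}.
$$

The sum is over the nonzero $a\in\mathbb Z^{\mathcal I}$ with at most $K$ nonzero entries, each of modulus at most $2^N$.

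**Lemma 5 (Almost independence).** *Suppose that $|t_i|\gtrsim1$ for all $i$ and $\Delta(t)\le N^{O(K)}$. Let $h_i\asymp\varepsilon$ be powers of two and let $\psi_i$ be sawteeth. Set*

$$
\xi_i=\psi_i(t_iv/h_i),\qquad\xi_i'=\psi_i(\theta_i),
$$

*where $v$ is uniform on an interval of length $\sqrt\varepsilon$ and the $\theta_i$ are independent and uniform on $[0,1]$. Then the mixed moments of $\xi$ and $\xi'$ of degree at most $K$ differ by at most $N^{-3K}$.*

*Proof.* Let $H=\max_ih_i$. A monomial in $\xi$ is a product of at most $K$ factors $g_i(t_iv)$ with distinct $i$. Each $g_i$ is $H$-periodic, is bounded by $1$, and has variation at most $2KH/h_i\lesssim1$ per period. The corresponding moment of $\xi'$ is the product of the means of the $g_i$.

Replace $g_i$ by its Fejér mean of degree $\lfloor2^N\rfloor$. This preserves the mean and the bound $1$. By the bound on the variation, the mean absolute error over a period is $\lesssim2^{-N}$. Since $t_iv$ ranges over more than one period, the expectation of the product changes by $\lesssim2^{-N}$.

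Expand the new product. Its constant term is the moment of $\xi'$. The coefficient of $\exp(2\pi\mathrm i\,v\,a^\top t/H)$ has modulus at most $N^{O(K)}\prod_{a_i\ne0}|a_i|^{-1}$, and

$$
\bigl|\mathbb E\exp(2\pi\mathrm i\,v\,a^\top t/H)\bigr|\le\min\Bigl\{1,\frac{H}{\sqrt\varepsilon\,|a^\top t|}\Bigr\}\lesssim\varepsilon^{1/4}|a^\top t|^{-1/2}.
$$

The total error is at most $N^{O(K)}(2^{-N}+\varepsilon^{1/4})$. This is below $N^{-3K}$, by (5) and $K=O(\ln N)$. ∎

This is the classical Fourier method for equidistribution [9]. The next proof follows the smoothing technique used to show that bounded independence fools halfspaces [4, 8].

**Lemma 6 (Distance to a subspace).** *Let $\xi$ be as in Lemma 5. There is an absolute constant $c_0$ such that every affine subspace $\mathcal A\subset\mathbb R^{\mathcal I}$ of codimension at least $q\ge1$ satisfies*

$$
\mathbb P\bigl(\operatorname{dist}(\xi,\mathcal A)\le1/N\bigr)\le\pi_q:=\min\Bigl\{\frac{c_0}{\sqrt K},\ \Bigl(\frac{20c_0}{q}\Bigr)^{5},\ \Bigl(\frac{c_0K}{q}\Bigr)^{K/4}\Bigr\}.
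$$

*Proof.* Suppose $\mathcal A\subset\{x:y^\top x=b\}$ with $\|y\|=1$, and put $Z=y^\top\xi$ and $Z'=y^\top\xi'$. Their moments of order at most $K$ differ by at most $N^{-2K}$. Hoeffding's inequality gives $\mathbb EZ'^K\le2K^{K/2}$. A unit linear combination of independent variables with densities at most $2$ has density at most $2\sqrt2$ [17, Thm. 1.2], and this applies to $Z'$.

The function $g(x)=(\sin x/x)^2$ is at least $1/2$ on $[-1,1]$, has integral $\pi$, and satisfies $|g^{(j)}|\le2^j$. Let $\beta=\sqrt K/(4e)$. Taylor expansion in $Z$ about $0$, with remainder of order $K$, gives

$$
\bigl|\mathbb Eg(\beta(Z-b))-\mathbb Eg(\beta(Z'-b))\bigr|\le e^{2\beta}N^{-2K}+\frac{4(2\beta)^KK^{K/2}}{K!}=O(2^{-K}).
$$

Since $\beta\le N$ and $\mathbb Eg(\beta(Z'-b))\le2\sqrt2\,\pi/\beta$, the first bound follows.

For the other two, let $K'\in\{20,K\}$. We may assume that $q\ge K'$ and that the codimension is exactly $q$. Now let $Z=\operatorname{dist}(\xi,\mathcal A)^2=\|\Pi\xi-b\|^2$, where $\Pi$ is an orthogonal projector of rank $q$ and $b\in\operatorname{range}(\Pi)$. Define $Z'$ likewise. A density at most $2$ forces variance at least $1/48$, so

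$$
\bar Z:=\mathbb EZ'\ge\|b\|^2+q/48 .
$$

For independent centered variables bounded by $1$, the Hanson–Wright inequality [16] bounds the $L^j$ norm of the centered quadratic form $\xi'^\top\Pi\xi'$ by $O(\sqrt j\,\|\Pi\|_F+j\|\Pi\|)$. Using Hoeffding's inequality for the linear term, we obtain

$$
\|Z'-\bar Z\|_{L^{K'/2}}=O\bigl(\sqrt{K'q}+K'+\sqrt{K'}\,\|b\|\bigr)=O\bigl(\sqrt{K'\bar Z}\bigr).
$$

As a polynomial in $\xi$, $Z/\bar Z-1$ has coefficients whose moduli sum to $O(N)\le N^2$. Its moment of even order $K'/2$ thus differs from that of $Z'/\bar Z-1$ by at most $N^{-2K}$. Markov's inequality gives $\mathbb P(Z\le\bar Z/2)\le(c_0K'/q)^{K'/4}$, and $\bar Z/2\ge N^{-2}$. ∎

We pass from distances to singular values as in [15, 21]. For square matrices a single union bound is too weak, so we treat the columns in three groups.

**Lemma 7 (Smallest singular value).** *Let $B$ have $n'\le n$ independent columns $b_j$ in a Euclidean space of dimension $n'+m-n$. Suppose that $\|B\|\lesssim\alpha$, and that $\mathbb P(\operatorname{dist}(b_j,\mathcal V)\le\alpha)\le\pi_q$ for all $j$, $q$, and subspaces $\mathcal V$ of codimension at least $q$. Then $\sigma_{\min}(B)\gtrsim\alpha$ with probability $1-O(\varphi)$.*

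*Proof.* Consider a submatrix $[B'\ B'']$ of columns in which every column of $B''$ has distance at least $\alpha$ from the span of the other columns. Suppose that $B'$ is empty or $\sigma_{\min}(B')\gtrsim\alpha$. If $y=B'z'+B''z''$, then $|z_j''|\le\|y\|/\alpha$ for each $j$. Hence $\|B'z'\|\lesssim\|y\|$ and $\|z'\|\lesssim\|y\|/\alpha$. Therefore $\sigma_{\min}([B'\ B''])\gtrsim\alpha$.

In the first regime of (4), apply this with $B''=B$. The failure probability is at most $n\pi_{m-n+1}=O(m^{-4})$.

In the second regime, split the columns into three consecutive groups. The last has $\lfloor K^{1/4}\rfloor$ columns, the middle one has $\lceil e^4c_0K\rceil$, and the first has the rest. If there are too few columns, fill the groups starting from the last. Apply the observation three times, adding the groups in order. By the third, second, and first bounds in $\pi_q$, respectively, the failure probability is at most

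$$
Ne^{-K}+O(K\cdot K^{-5/4})+O(K^{1/4}\cdot K^{-1/2})=O(\varphi).\qquad∎
$$

## B Proof of Theorems 1 and 2

Scaling by a power of two commutes with rounding, so we assume $1/2<\sigma_1\le1$.

### B.1 The structure of the input

Let $X_*=U_*\Sigma V_*^\top$ be a thin SVD. Let $V_*^\top(I_n+\delta G_2)=\Lambda W$ be the LU factorization without pivoting, with $\Lambda$ unit lower triangular; it exists almost surely. Then

$$
X=Y\Sigma W,\qquad Y=(I_m+\delta G_1)Y_*,\qquad Y_*=U_*\Sigma\Lambda\Sigma^{-1}.
$$

We regard $(G_1,\Lambda,W)$ as the random outcome. Note that $Y$ is a function of $G_1$ and $\Lambda$.

Apply partial pivoting to $Y$ in exact arithmetic, keeping the rows in their original order. Let $\mathcal I_p$ be the set of rows not chosen in the first $p-1$ stages, and let $t^{(p)}$ be the $p$th column after these stages, set to zero outside $\mathcal I_p$. Then $t^{(p)}=Yw^{(p)}$, where $w^{(p)}$ is supported on the first $p$ coordinates.

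**Lemma 8 (Structure of the input).** *There is an event $\mathcal E_0$ of probability $1-O(1/N)$ on which*

$$
\|\Lambda\|,\ \|W\|,\ \|W^{-1}\|,\ \|Y\|,\ \sigma_{\min}(Y)^{-1}\lesssim1,
$$

*and on which, for every $p$, the restriction $t$ of $t^{(p)}$ to $\mathcal I_p$ satisfies*

$$
|t_i|\gtrsim1,\qquad\bigl||t_i|-|t_{i'}|\bigr|\gtrsim1\quad(i\ne i'),\qquad\Delta(t)\le N^{O(K)}.\tag{6}
$$

*Proof.* For any fixed $q\times q$ matrix $M$ and a standard Gaussian matrix $G$, we have $\mathbb P(\|(M+\delta G)^{-1}\|\ge x)\le2.35\sqrt q/(x\delta)$ [19, Thm. 3.3]. Hence, with probability $1-O(1/N)$, the matrix $I_m+\delta G_1$ and all leading principal submatrices of $\Lambda W$ have norms and inverse norms $\lesssim1$.

Column $p$ of $W^{-1}$ is the last column of the inverse of the $p$th such submatrix, padded with zeros. Row $p$ of $W$ is a row of a Schur complement of $\Lambda W$. Thus $W^{\pm1}$, and then $\Lambda^{\pm1}$, have norms $\lesssim1$. As $\sigma_i/\sigma_j\le1$ for $i\ge j$, the same holds for $\Sigma\Lambda^{\pm1}\Sigma^{-1}$. This proves the first claim.

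Condition on a $G_2$ for which $\sigma_{\min}(Y_*)\gtrsim1$, on the first $p-1$ columns of $Y$, and on the entries of column $p$ outside $\mathcal I_p$. The entries of $t$ are then independent Gaussians with standard deviation at least $\delta\sigma_{\min}(Y_*)\gtrsim1$. So $a^\top t$ has density $\lesssim1$ for each nonzero integer vector $a$.

Taking $a=e_i$ and $a=e_i\pm e_{i'}$ gives the first two bounds in (6). Moreover, $\mathbb E|a^\top t|^{-1/2}\lesssim1$, and the weights in $\Delta$ sum to at most $(1+2N(1+N))^K\le N^{3K}$. Markov's inequality and a union bound over $p$ give the third. ∎

### B.2 The induction hypothesis

Define the exact products

$$
T_0=I_n,\qquad T_\nu=\widehat R_{\nu-1}\cdots\widehat R_0,\qquad X_\nu=XT_\nu^{-1},
$$

and let $r_\nu=\max\{1,\#\{i:\sigma_i>\varepsilon^\nu\}\}$, which is nondecreasing in $\nu$. A *midpoint* is a number halfway between two consecutive low-precision numbers.

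Let $\mathcal E_\nu\subset\mathcal E_0$ be the event that steps $0,\dots,\nu-1$ complete with $N$-stable factorizations and that the following hold. The implied exponents are fixed successively in the proof.

- **(H1)** For $0\le\mu\le\nu$ and all $z$, we have $\|T_\mu z\|\asymp\|Xz\|+\varepsilon^\mu\|z\|$.
- **(H2)** For $0\le\mu<\nu$, each entry of $X_\mu$ in a column $j>r_\mu$ has modulus $\gtrsim1$ and distance $\gtrsim\varepsilon$ from every midpoint.

For $\nu=0$, these hold on $\mathcal E_0$. We record three consequences on $\mathcal E_\nu$.

First, (H1) says that $\|T_\nu z\|\asymp\|(\Sigma+\varepsilon^\nu I_n)Wz\|$. Hence $W_\nu=(\Sigma+\varepsilon^\nu I_n)WT_\nu^{-1}$ is upper triangular, and

$$
X_\nu=YDW_\nu,\qquad D=\operatorname{diag}(d_i),\quad d_i=\frac{\sigma_i}{\sigma_i+\varepsilon^\nu},\qquad\|W_\nu^{\pm1}\|\lesssim1.\tag{7}
$$

Second, (7) shows that the first $q$ columns of $X_\nu$ have smallest singular value $\gtrsim d_q$. Given $z_2\in\mathbb R^{n-q}$, let $z^\circ\in\mathbb R^n$ be the vector with trailing part $z_2$ for which the first $q$ entries of $W_\nu z^\circ$ vanish. Then

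$$
\|z^\circ\|\lesssim\|z_2\|,\qquad\|X_\nu z^\circ\|\lesssim d_{q+1}\|z_2\|.\tag{8}
$$

Third, (H1) gives $\|X_\mu\|\lesssim1$ and $\|T_\mu^{-1}\|\lesssim\varepsilon^{-\mu}$ for $\mu\le\nu$. It also gives $\|\widehat R_\mu\|\lesssim1$ and $\|\widehat R_\mu^{-1}\|\lesssim1/\varepsilon$ for $\mu<\nu$. Substitution has residual $\|\widehat Q_{\mu+1}\widehat R_\mu-\widehat Q_\mu\|\lesssim u\|\widehat Q_{\mu+1}\|\,\|\widehat R_\mu\|$ [6, Thm. 8.5]. So $f_\mu=\|\widehat Q_\mu-X_\mu\|$ satisfies $f_0\lesssim u$ and $f_{\mu+1}\lesssim(f_\mu+u+uf_{\mu+1})/\varepsilon$. By (5),

$$
\|\widehat Q_\mu-X_\mu\|\lesssim u\varepsilon^{-\mu}\le N^{-C}\varepsilon^{k-\mu},\qquad\mu\le\nu.\tag{9}
$$

### B.3 The randomness left after $\nu$ steps

Fix $\nu<k$ and indices $p\le r<n$ with $r\ge r_\nu$. Put $t=t^{(p)}$ and $w=\Sigma^{-1}w^{(p)}$. Let $\mathcal G\subset\mathcal E_\nu$ be an event on which $\|t\|\lesssim1$.

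Start from an outcome in $\mathcal G$. For a vector $v$ supported on the coordinates $j>r$, replace $W$ by $W+wv^\top T_\nu$, which is still upper triangular. This replaces $X$ by

$$
X(v)=X+tv^\top T_\nu .
$$

A *tile* is the set of outcomes obtained as $v$ ranges over an axis-parallel cube of side $\lambda$ that contains $0$.

**Lemma 9 (Unused digits).** *Suppose that $\lambda\le N^{-c}\min\{1,\sigma_p\varepsilon^{-\nu}\}$ for a sufficiently large $c=c(k)$.*

1. *On a tile, $\widehat R_0,\dots,\widehat R_{\nu-1}$ and the first $r$ columns of $\widehat Q_\nu$ are constant. In particular, $X_\nu(v)=X_\nu+tv^\top$.*
2. *If an event $\mathcal B\subset\mathcal G$ occupies at most a fraction $\beta$ of the volume of every tile, then $\mathbb P(\mathcal B)\le2\beta+1/N$.*

*Proof.* The three factors in $T_\nu=W_\nu^{-1}(\Sigma+\varepsilon^\nu I_n)W$ are upper triangular, and $\sigma_{r+1}\le\varepsilon^\nu$. Therefore

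$$
\|v^\top T_\nu\|\lesssim\lambda\varepsilon^\nu.\tag{10}
$$

For $\mu<\nu$, the matrix $(X(v)-X)T_\mu^{-1}$ thus has norm $\lesssim\lambda\varepsilon$, and its first $r$ columns vanish.

Suppose that $\widehat R_0,\dots,\widehat R_{\mu-1}$ are unchanged. Substitution proceeds column by column, so the first $r$ columns of $\widehat Q_\mu$ are unchanged. The derivation of (9) also applies to $X(v)$. If $\mu<\nu$, both $\widehat Q_\mu$ and $\widehat Q_\mu(v)$ are therefore within $N^{O(1)}(\lambda+N^{-C})\varepsilon$ of $X_\mu$. By (H2), their columns $j>r$ round to the same low-precision numbers. Hence $\mathrm{fl}(\widehat Q_\mu)$ and $\widehat R_\mu$ are unchanged, and the first claim follows by induction on $\mu$.

The joint density of $(\Lambda,W)$ is proportional to

$$
\exp\bigl(-\|\Lambda W-V_*^\top\|_F^2/(2\delta^2)\bigr)\prod_i|W_{ii}|^{n-i}.
$$

Condition on everything except the components along $w$ of the columns $j>r$ of $W$. Then $W=W^\circ+wg^\top$ has a fixed diagonal, so the $g_j$, $j>r$, are independent Gaussians with standard deviation $\omega=\delta/\|\Lambda w\|$. If any of these outcomes lies in $\mathcal G$, then $\|w^{(p)}\|\lesssim1$ and $\omega\gtrsim\sigma_p$.

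For each of the countably many possible values $T$ of $T_\nu$, partition the space of $g$ into the images under $v\mapsto T^\top v$ of a fixed grid of cubes of side $\lambda$. Assign to each outcome in $\mathcal G$ the cell containing it in the partition for its own $T_\nu$. This cell is a tile. Since $T_\nu$ is constant on it, two assigned cells are equal or disjoint.

By (10), each assigned cell has diameter at most $\omega/N^2$. With probability at least $1-1/N$, the vector $g$ is within $N\omega$ of its mean. On a cell that meets this ball, the Gaussian density varies by a factor at most $2$. Summing over these disjoint cells proves the second claim. ∎

**Lemma 10 (Entries avoid zero and the midpoints).** *Let $\nu<k$. On $\mathcal E_\nu$, the condition in (H2) also holds for $\mu=\nu$, outside an event of probability $O(1/N)$.*

*Proof.* We may assume $r_\nu<n$. Apply Lemma 9 with $p=1$, $r=r_\nu$, $\mathcal G=\mathcal E_\nu$, and $\lambda=N^{-c}/2$. Here $t$ is the first column of $Y$. By (6), each entry of $X_\nu(v)$ in a column $j>r$ is uniform on an interval of length $\gtrsim1$.

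For a suitable $a\gtrsim1$, the entry lies in $[-a,a]$ with probability at most $N^{-3}$. Midpoints of modulus at least $a/2$ are $\gtrsim\varepsilon$ apart. So, for a large $c'$, the entry lies outside $[-a,a]$ and within $N^{-c'}\varepsilon$ of a midpoint with probability at most $N^{-3}$. Sum over the at most $N^2$ entries. ∎

### B.4 The lower bound

**Lemma 11 (Regularization by rounding).** *Let $\nu<k$. Let $\mathcal G$ be the event that $\mathcal E_\nu$ holds, the condition in (H2) holds for $\mu=\nu$, and the factorization in step $\nu$ is $N$-stable. Put $A=P^\top\widehat L\widehat U$ for this step. Then $\|A-X_\nu\|\lesssim\varepsilon$ on $\mathcal G$. Moreover, $\sigma_{\min}(A)\gtrsim\varepsilon$ on $\mathcal G$ outside an event of probability $O(\varphi)$.*

*Proof.* Gaussian elimination satisfies $|\widehat L\widehat U-P\,\mathrm{fl}(\widehat Q_\nu)|\le2n\varepsilon|\widehat L||\widehat U|$ [6, Thm. 9.3]. Together with $\|\widehat L\|\le N$, $\|\widehat U\|\le N\|A\|$, and (9), this gives

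$$
\|A-X_\nu\|\lesssim\varepsilon,\qquad\|\widehat U\|\lesssim1.\tag{11}
$$

Let $r=\#\{i:d_i>\varepsilon^{1/8}\}$. Then $r\ge r_\nu$ and $\sigma_r\varepsilon^{-\nu}>\varepsilon^{1/8}$. If $r=n$, the claim follows from (7) and (11), so assume $r<n$. Write $l_p$ for the columns of $P^\top\widehat L$.

*Step 1: the first $r$ pivot rows are the exact ones.* A similar comparison is made in [7, sect. 7]. Let $Y_r$ consist of the first $r$ columns of $Y$. By (7) and (11),

$$
[l_1\ \cdots\ l_r]\,U'=Y_r+F,\qquad\|F\|\lesssim\varepsilon^{7/8},
$$

with $U'$ upper triangular. Since $\sigma_{\min}(Y_r+F)\gtrsim1$, we have $\|U'^{-1}\|\lesssim1$. With the rows in the computed pivot order, $N$-stability now shows that the leading square blocks of $Y_r+F$ have inverse norms $\lesssim1$. The same then holds for $Y_r$.

Suppose that the first $p-1$ computed pivot rows are the exact ones, where $p\le r$. The formula for a Schur complement gives $\|t^{(p)}\|\lesssim1$ and $\|t^{(p)}-U'_{pp}l_p\|\lesssim\varepsilon^{7/8}$. The vector $l_p$ attains its largest modulus in the $p$th computed pivot row. By the separation in (6), so does $t^{(p)}$, and the induction continues.

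Put $t=t^{(r)}$ and $\mathcal I=\mathcal I_r$. We can now apply Lemma 9 with $p=r$ and $\lambda=\lceil\varepsilon^{-1/4}\rceil\sqrt\varepsilon\le2\varepsilon^{1/4}$. Fix a tile. On it, the first $r$ pivot rows, the vectors $l_1,\dots,l_r$, and the first $r$ columns of $A$ are constant. Passing from $X_\nu$ to $X_\nu(v)$ adds to $W_\nu$ the upper triangular matrix $D^{-1}w^{(r)}v^\top$, of norm $\lesssim\varepsilon^{1/8}$. So (7) and (8) hold throughout the tile.

*Step 2: the later errors are negligible.* Let $x_j$ be column $j$ of $X_\nu$ at $v=0$. For $j>r$, apply the first $r-1$ stages of the floating-point elimination to $\mathrm{fl}(x_j+v_jt)$. Since $t$ vanishes in the first $r-1$ pivot rows, the resulting entries $\hat u_{pj}$, $p<r$, do not depend on $v$. Let $a_j(v_j)$ be the remaining part of the column, supported on $\mathcal I$. Define $\widetilde A(v)$ by its columns

$$
\tilde a_j=Ae_j\quad(j\le r),\qquad\tilde a_j=\sum_{p<r}l_p\hat u_{pj}+a_j(v_j)\quad(j>r).
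$$

At every point of the tile that belongs to $\mathcal G$, (H2) and (9) show that these are the quantities actually computed by Algorithm 1. This includes $v=0$, so $|\hat u_{pj}|\lesssim1$. Consequently,

$$
\|\widetilde A(v)-X_\nu(v)\|\lesssim\varepsilon\quad\text{throughout the tile}.\tag{12}
$$

At a point of $\mathcal G$, the difference $A-\widetilde A$ consists of the errors made in columns $j>r$ from stage $r$ on. Let $\widehat U_{>q}$ be the trailing block of $\widehat U$ with indices above $q$. By (8) and (11),

$$
\|\widehat U_{>q}z_2\|\le\|\widehat Uz^\circ\|\le N\|Az^\circ\|\lesssim(d_{q+1}+\varepsilon)\|z_2\|.
$$

Apply the backward error bound to the trailing matrix left after stage $r$. It shows that this matrix has norm $\lesssim\|\widehat U_{>r}\|\lesssim\varepsilon^{1/8}$, and that the errors after stage $r$ total $\lesssim\varepsilon^{9/8}$. The rounding that produces an entry of this matrix also has error $\lesssim\varepsilon^{9/8}$.

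For fused updates there are no other errors. For unfused updates, the products in stage $r$ contribute $\lesssim\varepsilon\|\widehat U_{>r-1}\|\lesssim\varepsilon d_r$, and (3) gives $d_r\le\varepsilon^{-1/16}d_{r+1}\le\varepsilon^{1/16}$. In both cases,

$$
\|A-\widetilde A\|\lesssim\varepsilon^{17/16}.
$$

By Lemma 9, it remains to prove that $\sigma_{\min}(\widetilde A(v))\gtrsim\varepsilon$ on all but a fraction $O(\varphi)$ of the tile.

*Step 3: the earlier errors are sawteeth.* Divide the cube into subcubes of side $\sqrt\varepsilon$. For $i\in\mathcal I$ and $j>r$, entry $i$ of $a_j(v_j)$ is a chain of the form in Lemma 4, applied to $x_{ij}+t_iv_j$. Its constants are $(l_p)_i\hat u_{pj}$, or their rounded values. Each argument of $\mathrm{fl}$ has modulus $\lesssim1$ and equals $t_iv_j+\mathrm{const}$ up to an error $\lesssim\varepsilon$.

Call a subcube *regular* if each of these arguments stays in one binade. On any other subcube, one of the affine functions $t_iv_j+\mathrm{const}$ stays within $N^{O(1)}\sqrt\varepsilon$ of some $\pm2^e$. The numbers of modulus $\lesssim1$ with this property have measure $\lesssim\sqrt\varepsilon\ln(1/\varepsilon)$. Since $|t_i|\gtrsim1$, the irregular subcubes occupy a fraction at most $N^{O(1)}\varepsilon^{1/4}\ln(1/\varepsilon)\le1/N$.

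Let $v$ be uniform on a regular subcube with center $v^\circ$. Its coordinates are independent, and Lemma 4 gives

$$
\tilde a_j=\mathrm{const}+(v_j-v_j^\circ)\,t+\sum_{i\in\mathcal I}h_{ij}\,\psi_{ij}(t_iv_j/h_{ij})\,e_i,\qquad j>r.\tag{13}
$$

All arguments have modulus $\lesssim1$, and the first one in each chain has modulus $\gtrsim1$ by (H2). Hence $h_{ij}\asymp\varepsilon$. In view of (6), Lemma 6 applies to the vector $\xi^{(j)}=(\psi_{ij}(t_iv_j/h_{ij}))_{i\in\mathcal I}$.

*Step 4: the smallest singular value.* Let $s=\#\{i:d_i>N^{c_1}\varepsilon\}\ge r$. By (7) and (12), we can choose $c_1$ so that the first $s$ columns of $\widetilde A$ have smallest singular value at least $\varepsilon$. If $s=n$, we are done.

Otherwise, condition on $v_j$ for $j\le s$. Let $\mathcal S$ be the span of the first $s$ columns of $\widetilde A$. Let $B$ have as columns the orthogonal projections $b_j$ of $\tilde a_j$, $j>s$, onto $\mathcal S^\perp$. These are $n-s$ independent vectors in a space of dimension $m-s$. By (8) with $q=s$, and (12),

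$$
\|Bz_2\|\le\|\widetilde Az^\circ\|\lesssim\varepsilon\|z_2\|.\tag{14}
$$

We check the other hypothesis of Lemma 7. Let $\mathcal V\subset\mathcal S^\perp$ have codimension $q$, and put $\mathcal V'=\mathcal V\oplus\mathcal S$. Then $\operatorname{dist}(b_j,\mathcal V)=\operatorname{dist}(\tilde a_j,\mathcal V')$.

The vector $t$ is a combination of the first $r$ columns of $X_\nu$ with coefficients $\lesssim\varepsilon^{-1/8}$. By (12), $\operatorname{dist}(t,\mathcal S)\lesssim\varepsilon^{7/8}$. The linear term in (13) therefore changes the distance by $\lesssim\varepsilon^{11/8}$.

Let $\Omega$ be the projector onto $\mathbb R^{\mathcal I}$ along $\operatorname{span}(l_1,\dots,l_{r-1})$. By $N$-stability, $\|\Omega\|\lesssim1$. The first $r-1$ columns of $\widetilde A$ are linearly independent and lie in $\ker\Omega$, so $\ker\Omega\subset\mathcal V'$. Hence $\Omega\mathcal V'$ has codimension $q$ in $\mathbb R^{\mathcal I}$. Applying $\Omega$ to the remaining terms of (13) and dividing coordinate $i$ by $h_{ij}$, we obtain

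$$
\operatorname{dist}(b_j,\mathcal V)\ge\frac{\min_ih_{ij}}{\|\Omega\|}\operatorname{dist}(\xi^{(j)},\mathcal A)-N^{O(1)}\varepsilon^{11/8},
$$

where $\mathcal A$ is an affine subspace of codimension $q$ that does not depend on $v_j$. By Lemma 6, there is an $\alpha\asymp\varepsilon$, independent of $j$ and $\mathcal V$, with $\mathbb P(\operatorname{dist}(b_j,\mathcal V)\le\alpha)\le\pi_q$. Lemma 7 gives $\sigma_{\min}(B)\gtrsim\varepsilon$ with probability $1-O(\varphi)$.

Assume this bound. Write any $z\in\mathbb R^n$ as $z=z^\circ+z'$, where $z^\circ$ extends the trailing part $z_2\in\mathbb R^{n-s}$ of $z$ as in (8), and $z'$ is supported on the first $s$ coordinates. Then

$$
\varepsilon\|z_2\|\lesssim\|Bz_2\|\le\|\widetilde Az\|,\qquad
\varepsilon\|z'\|\le\|\widetilde Az'\|\le\|\widetilde Az\|+\|\widetilde Az^\circ\|\lesssim\|\widetilde Az\|,
$$

where the last inequality uses (14). Since $\|z^\circ\|\lesssim\|z_2\|$, we conclude that $\varepsilon\|z\|\lesssim\|\widetilde Az\|$. ∎

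### B.5 Completion of the proofs

*Proof of Theorem 2.* Let $\nu<k$. Suppose that $\mathcal E_\nu$ holds and that the factorization in step $\nu$ is $N$-stable. By Lemmas 10 and 11, outside an event of probability $O(\varphi)$, condition (H2) extends to $\mu=\nu$ and

$$
\|Az\|\asymp\|X_\nu z\|+\varepsilon\|z\|\qquad\text{for all }z.\tag{15}
$$

The singular values of $\widehat L$ lie in $[1/N,N]$. Its computed Gram matrix is within $N^{O(1)}\varepsilon$ of $\widehat L^\top\widehat L$, so it is positive definite with condition number $\lesssim1$. Its Cholesky factorization therefore completes, and $\|\widehat S^\top\widehat S-\widehat L^\top\widehat L\|\lesssim\varepsilon$ [6, Thms. 10.3 and 10.7]. Also, $\|\widehat R_\nu-\widehat S\widehat U\|\lesssim u$. Using (15) and (5), we obtain

$$
\bigl|\,\|\widehat R_\nu z\|-\|Az\|\,\bigr|\le N^{O(1)}(\varepsilon+u/\varepsilon)\|Az\|\le0.01\,\|Az\|.\tag{16}
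$$

Thus $\widehat R_\nu$ is nonsingular and the step completes. Moreover,

$$
\|T_{\nu+1}z\|\asymp\|X_\nu T_\nu z\|+\varepsilon\|T_\nu z\|\asymp\|Xz\|+\varepsilon^{\nu+1}\|z\|,
$$

so $\mathcal E_{\nu+1}$ holds. Summing the exceptional probabilities and using Lemma 8, we find that with probability $1-O(\varphi)$ either some factorization is not $N$-stable or $\mathcal E_k$ holds.

On $\mathcal E_k$ there is no breakdown. For $1\le\nu\le k$, (7) gives $\sigma_i(X_\nu)\asymp\sigma_i/(\sigma_i+\varepsilon^\nu)$, and Lemma 8 gives $\sigma_i(X)\asymp\sigma_i$. By (5) and (9),

$$
\|\widehat Q_\nu-X_\nu\|\lesssim N^{-C}\min\{1,\sigma_n\varepsilon^{-\nu}\}.
$$

For large $C$, this implies $\|\widehat Q_\nu-X_\nu\|\le0.01\,\sigma_{\min}(X_\nu)$, which proves the second claim.

Finally, suppose that $\varepsilon^k\kappa(X)\le N^{-C}$. Then (7) gives $\sigma_{\min}(X_{k-1})\gtrsim N^C\varepsilon$. By (11), in step $k-1$ the ratio $\|Az\|/\|X_{k-1}z\|$ lies in $[0.99,1.01]$. Together with (16) and the bound on $\widehat Q_k-X_k$, this gives $\kappa(\widehat Q_k)\le(1.01/0.99)^3<1.1$. ∎

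*Proof of Theorem 1.* Take $k=1$ and exact working arithmetic, $u=0$, in the argument above. The first claim is (15) with $\nu=0$. It implies that $\chi_{\max}\asymp1$ and $\chi_{\min}\asymp\sigma_n/(\sigma_n+\varepsilon)$, so $\chi_{\max}/\chi_{\min}\asymp1+\varepsilon\kappa(X)$.

If $m=n$, this ratio equals $\kappa(XA^{-1})=\kappa(PX\widehat U^{-1}\widehat L^{-1})$. The two bounds of Lemma 11 are then invariant under transposition, so (15) also holds for $A^\top$ and $X^\top$. This gives the same estimate for $\kappa(A^{-1}X)=\kappa(\widehat U^{-1}\widehat L^{-1}PX)$. ∎

## References

1. E. Carson and N. J. Higham. A new analysis of iterative refinement and its application to accurate solution of ill-conditioned sparse linear systems. *SIAM J. Sci. Comput.* 39 (2017), A2834–A2856.
2. G. Constantinides, F. Dahlqvist, Z. Rakamarić, and R. Salvia. Rigorous roundoff error analysis of probabilistic floating-point computations. arXiv:2105.13217, 2021.
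3. G. Dexter, C. Boutsikas, L. Ma, I. C. F. Ipsen, and P. Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. arXiv:2403.12278, 2024.
4. I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.* 39 (2010), 3441–3462.
5. T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa. Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices. *SIAM J. Sci. Comput.* 42 (2020), A477–A503.
6. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. 2nd ed., SIAM, 2002.
7. H. Huang and K. Tikhomirov. Average-case analysis of the Gaussian elimination with partial pivoting. arXiv:2206.01726, 2022.
8. D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *Proc. SODA*, 2010.
9. L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.
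10. Y. Liu and M. Fasi. Three mixed-precision preconditioners for CholeskyQR. arXiv:2611.32915, 2026.
11. L. Ma, T. Yu, and P. Drineas. Stochastic rounding increases small singular values. arXiv:2606.00312, 2026.
12. T. Ogita. Accurate matrix factorization: inverse LU and inverse QR factorizations. *SIAM J. Matrix Anal. Appl.* 31 (2010), 2477–2497.
13. S. Oishi, K. Tanabe, T. Ogita, and S. M. Rump. Convergence of Rump's method for inverting arbitrarily ill-conditioned matrices. *J. Comput. Appl. Math.* 205 (2007), 533–544.
14. S. M. Rump. Approximate inverses of almost singular matrices still contain useful information. Technical Report 90.1, Hamburg University of Technology, 1990.
15. M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218 (2008), 600–633.
16. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013), no. 82.
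17. M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* (2015), 9594–9617.
18. S. M. Rump. Inversion of extremely ill-conditioned matrices in floating-point. *Japan J. Indust. Appl. Math.* 26 (2009), 249–277. See also [14].
19. A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28 (2006), 446–476.
20. D. A. Spielman and X. Yu. Large growth happens: Gaussian elimination with partial pivoting on random matrices. arXiv:2610.08701, 2026.
21. T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur). *Ann. Probab.* 38 (2010), 2023–2065.
22. T. Terao, K. Ozaki, and T. Ogita. LU-Cholesky QR algorithms for thin QR decomposition. *Parallel Comput.* 92 (2020), 102571.
23. J. Urschel. On the growth factor of random matrices. arXiv:2610.06785, 2026.
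24. Y. Yamamoto, Y. Nakatsukasa, Y. Yanagisawa, and T. Fukaya. Roundoff error analysis of the CholeskyQR2 algorithm. *Electron. Trans. Numer. Anal.* 44 (2015), 306–326.
25. Y. Yanagisawa, T. Ogita, and S. Oishi. Convergence analysis of an algorithm for accurate inverse Cholesky factorization. *Japan J. Indust. Appl. Math.* 31 (2014), 461–482.
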